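# The Price of a Deadline: Optimal Consensus with Myopic and Farsighted Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that must agree before a deadline can hear only so many vote changes, and its members differ in how far ahead they reason. We determine, up to constant factors, how good an agreement such a group can guarantee. We consider all deterministic protocols in which at most one voter moves per round, and evaluate them by metric distortion under the worst order of speakers. Of the $n$ voters, $f$ are farsighted: they have complete information and use backward induction. The rest are the lazy myopic voters of the *Consensus Under a Deadline* (CUD) model. With $m$ alternatives, $\tau\ge n$ rounds and $n\ge48m\log_2m$, the optimal distortion is

$$\Theta\left(\min\left\{\frac nf,\ \frac{\ln m}{\ln\left(1+\min\{\tau/n,\ \ln m\}\right)}\right\}\right).$$

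A single protocol attains this bound without knowing which voters, or how many, are farsighted. The lower bound allows arbitrary ballots and aggregation rules. We also show that CUD itself, when its deadline is at least its majority threshold, has worst-case expected distortion $\Theta(\sqrt m)$ with lazy voters and $\Theta(m)$ with proactive ones.

## 1 Introduction

We study the quality of a group decision that has to be reached within a fixed number of rounds. In each round, voters who wish to act ask for the floor, and one of them receives it. As time runs out, fewer and fewer alternatives can still win.

Bannikova, Dery, Obraztsova, Rabinovich and Rosenschein (2021) modelled this situation as Consensus Under a Deadline. Their voters are myopic: each tries to keep her favourite among the possible winners in the race. They proved convergence and bounded the loss in plurality score. They left three directions open: other voting rules, voters who reason further ahead, and measures of welfare based on the voters' private evaluations.

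We treat the three together. Over all protocols that respect a given deadline, how close to the social optimum can a group get, and how does the answer depend on the foresight of its members?

### 1.1 Motivation

Consider a board that must choose a site before an option to buy expires. Most members follow the tally and speak only when their preferred site is about to drop out. A few know their colleagues well and plan several steps ahead. The chair cannot tell the two kinds apart, and can only choose the rules and the length of the meeting.

The chair would like to know whether richer ballots or a longer meeting would help. She would also like to know whether the planners harm the group. The same question arises when myopic software agents vote alongside people, as in the user study of Bannikova et al.

### 1.2 Contributions

Our main result, Theorem 1, is the formula in the abstract. Under its assumptions, the optimal distortion is as follows.

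| Voters | Deadline | Optimal distortion |
|---|---|---|
| all lazy | $n$ | $\Theta(\log m)$ |
| all lazy | $kn$, where $2\le k\le\ln m$ | $\Theta(\log m/\log k)$ |
| all lazy | $n\ln m$ or more | $\Theta(\log m/\log\log m)$ |
| a fraction $\varepsilon$ farsighted | $n$ | $\Theta(\min\{1/\varepsilon,\log m\})$ |
| all farsighted, $n$ even | $n$ or more | exactly $3$ |

So extra time has sharply diminishing returns, and no ballot format gives myopic voters constant distortion. On the other hand, any constant fraction of farsighted voters gives constant distortion within $n$ rounds. This holds even though these voters are selfish, unidentified and possibly unrepresentative of the group.

We also determine the order of the distortion of CUD (Theorem 4). The simulations of Bannikova et al. found the same additive price of anarchy for lazy and proactive voters. In terms of worst-case expected social cost, the two types differ by a factor of $\Theta(\sqrt m)$.

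## 2 Related Work

### 2.1 Myopic and farsighted voters

Sequential voting with farsighted voters can have poor outcomes (Xia and Conitzer 2010). Voting by veto is better behaved: its equilibrium outcome is the sincere outcome of the reversed order (Moulin 1983; Pavloff, Cazenave and Lang 2022). We use this theorem. Pavloff et al. also describe the outcome of that game when some voters are sincere. De Clippel, Saran and Serrano (2019) study mechanism design with bounded depth of reasoning. We know of no earlier optimal distortion bound for a mixed population.

### 2.2 Iterative voting and the quality of its outcome

The welfare of iterative plurality has been measured through scores and rank-based utilities (Brânzei et al. 2013; Kavner and Xia 2021). We use metric distortion (Anshelevich et al. 2018).

With sincere rankings, plurality has distortion $2m-1$ and the single transferable vote has $O(\log m)$ (Anshelevich et al. 2018). The deterministic optimum is $3$ (Gkatzelis, Halpern and Shah 2020), and Plurality Veto attains it (Kizilkaya and Kempe 2022). Our jury protocol combines Plurality Veto with the reversal theorem above. The metrics in our lower bound are the biased metrics of Charikar and Ramakrishnan (2022) and Charikar et al. (2024).

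Anagnostides, Fotakis and Patsilinakos (2021) obtain constant distortion from exploration and exploitation dynamics that voters are assumed to follow. For deterministic one-shot mechanisms with single-candidate ballots, Chen, Gong, Fang and Nong (2026) show that the Nash price of anarchy can be no better than $2n-1$.

### 2.3 Deadline

A deadline limits communication. For truthful voters, a knockout tournament gives distortion $O(\log m)$ (Anagnostides, Fotakis and Patsilinakos 2022), and the analysis of our first protocol uses a similar phase-by-phase bound. Chen, Cheng and Wang (2026) trade parallel rounds against bits. These protocols may ask for any comparison. In our setting, a myopic voter responds only to her favourite attainable alternative. Moreover, all voters may volunteer in every round, so a silent round is informative. Our lower bound has to account for this information.

## 3 Model

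Let $V$ be a set of $n$ voters and $C$ a set of $m\ge2$ alternatives. Voter $i$ has a strict ranking $\succ_i$ of $C$, and $\mathrm{top}_i(A)$ is her favourite in $A\subseteq C$. A default outcome $\psi\notin C$ is the worst for everyone.

A *protocol with deadline $\tau$* lasts at most $\tau$ rounds. At each history $h$, it offers each voter a finite, possibly empty, set of moves. A round ends either with one move of one voter or with *silence*. Every complete history is labelled with an outcome in $C\cup\{\psi\}$.

A *schedule* gives an order of the voters for each round. The floor is offered in this order, and the first voter who does not pass makes her move. If everyone passes, the round is silent. Independent uniform orders give the random choice among volunteers that CUD uses.

The set of *possible winners* $W(h)$ consists of the alternatives in $C$ that win in some continuation of $h$. It can only shrink. Each action of voter $i$ has an associated set of possible winners: the set after her move or, if she passes, the set after silence. The union of these sets is her *attainable set* $W_i(h)\subseteq W(h)$.

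**Definition 1.** A voter is *myopic* if her action is a function of $h$ and $\mathrm{top}_i(W_i(h))$ alone, and the set associated with that action is non-empty. If $W_i(h)$ is empty, she passes.

A myopic voter is *lazy* if she passes whenever silence would keep $\mathrm{top}_i(W_i(h))$ possible. Otherwise she makes the first move, in a fixed order, that keeps it possible.

**Definition 2.** *Farsighted* voters know the rankings, the schedule, and who is farsighted. They play a subgame-perfect equilibrium of the game in which the myopic voters follow their fixed behaviour.

This game has perfect information and the rankings are strict, so its outcome is unique.

**Example 1 (CUD).** CUD has a threshold $\sigma\in(n/2,n]$. Each voter starts with a ballot for her favourite, and a move changes one ballot. With $t$ rounds left, the possible winners are the alternatives whose score is at least the *quota* $\lambda=\sigma-t$. Call an alternative *critical* if its score equals the quota.

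A voter cannot rescue a critical alternative that already holds her ballot, so her attainable set omits it. She can attain every other possible winner. A lazy voter asks to vote for $\mathrm{top}_i(W_i)$ when it is critical. A *proactive* voter asks to do so whenever it differs from her ballot. Both are myopic.

For instance, take $n=\sigma=5$, $t=3$ and scores $(2,2,1)$ for $a,b,c$. Both $a$ and $b$ are critical. A supporter of $a$ can attain only $b$, whereas the supporter of $c$ can attain either.

When the CUD deadline is at least $\sigma$, the opening ballots can be viewed as $n$ extra rounds of myopic behaviour. This is why we focus on $\tau\ge n$. Ranked ballots, voter weights and penalties for changing a vote all fit the model.

### 3.1 Quality of outcomes

Voters and alternatives lie in an unknown pseudometric space, and $a\succ_i b$ implies $d(i,a)\le d(i,b)$. The social cost of $c$ is $\mathrm{SC}(c)=\sum_i d(i,c)$. Throughout, $x$ is an optimal alternative, $\mathrm{OPT}=\mathrm{SC}(x)$ and $r_i=d(i,x)$.

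**Definition 3.** The *distortion* of a protocol with $f$ farsighted voters is the supremum of $\mathrm{SC}(w)/\mathrm{OPT}$, where $w$ is the outcome. The supremum ranges over rankings, consistent metrics, schedules, and sets of $f$ farsighted voters, with all other voters lazy. The default has infinite cost.

Like the price of anarchy of Bannikova et al., this is a guarantee for the worst run.

## 4 Theoretical Features of Deadline Protocols

Put
$$\kappa=\min\{\tau/n,\ \ln m\},\qquad \beta=\frac{\ln m}{\ln(1+\kappa)},$$
and read $n/0$ as $\infty$. Note that $\beta\ge1$.

**Theorem 1.** *Let $\tau\ge n\ge48m\log_2m$ and $0\le f\le n$. The least distortion of a protocol with deadline $\tau$ and $f$ farsighted voters is $\Theta(\min\{n/f,\beta\})$, with absolute implied constants. One protocol attains this bound for all $f$ simultaneously.*

The theorem follows from Theorems 2 and 3 below. Proofs are deferred to the appendix.

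We begin with a protocol for lazy voters. A voter whose support succeeds is retired, so no small group can steer the process repeatedly.

> **Protocol 1: Seconding$(\rho,q)$.** Start with $W=C$. While $|W|>1$, run the following *phase*.
> 1. Split $W$ into at most $\rho$ non-empty blocks, each of size at most $\lceil|W|/\rho\rceil$. All voters who have not retired become *eligible*.
> 2. Consider each block but the last, in turn. In every round, an eligible voter may *second* the block. She is then ineligible for the rest of the phase.
>    - If $q$ voters second the block before a silent round occurs, it becomes $W$, these voters retire, and the phase ends.
>    - If silence comes first, the block is discarded.
> 3. If only the last block remains, it becomes $W$, and the first $q$ eligible voters retire.
>
> The one remaining alternative wins.

**Lemma 1.** *Let $\rho\ge2$, $H=\lceil\log_\rho m\rceil$ and $(H+\rho)q\le n$. Protocol 1 takes at most $H\rho q$ rounds. If all but at most $q/2$ voters are lazy, its winner satisfies $d(w,x)\le4\,\mathrm{OPT}/q$, whatever the other voters do.*

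The second protocol is meant for farsighted voters. They do not strike out alternatives. They strike out one another's right to decide.

> **Protocol 2: Jury$(J)$**, for $J=(j_1,\dots,j_k)$.
> 1. Write down the names of the $k$ jurors.
> 2. Jurors $j_1,\dots,j_{k-1}$ each strike one remaining name, in this order. A juror whose name is struck keeps her turn.
> 3. The juror whose name remains chooses the winner from $C$.
>
> Silence counts as the first available move.

**Lemma 2.** *If all $k$ jurors are farsighted, then $\sum_{j\in J}d(j,w)\le3\sum_{j\in J}r_j$ and $d(w,x)\le4\,\mathrm{OPT}/k$.*

For a fixed schedule, the outcome of any protocol is a deterministic function of the rankings. For even $n$, no such function has distortion below $3$ (Anshelevich et al. 2018). This gives the following.

**Corollary 1.** *If all voters are farsighted, Jury$(V)$ has deadline $n$ and distortion at most $3$. For even $n$, no protocol does better under any deadline.*

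It remains to find the farsighted voters. We call for volunteers in a way that leaves the possible winners unchanged. A lazy voter sees no reason to respond. A farsighted voter does, if she foresees a bad outcome otherwise.

> **Protocol 3.** Let $\rho=2+\lfloor\sqrt\kappa\rfloor$, $H=\lceil\log_\rho m\rceil$ and $q=\lfloor n/(6(H+\rho))\rfloor$.
> 1. For each power of two $k$ with $q/8<k\le n/6$, from largest to smallest, hold a *call of size $k$*. It lasts $k$ rounds and starts with an empty list. In each round, a voter not yet on the list may enlist.
>    - If $k$ voters enlist, run Jury on them and stop.
>    - After a silent round, the call fails and its remaining rounds offer no moves.
> 2. If all calls fail, run Seconding$(\rho,q)$.

**Theorem 2.** *Let $\tau\ge n\ge48m\log_2m$. Protocol 3 meets the deadline $\tau$. For every $f$, its distortion is at most $1+72\min\{n/f,\ 144\beta\}$.*

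Next, we show that this is optimal. The designer may even know who is farsighted, and may choose how the myopic voters behave.

**Theorem 3.** *Let $\tau\ge n\ge48m\log_2m$. Fix a protocol with deadline $\tau$, a set of $f$ farsighted voters, and any myopic behaviour for each other voter. Then there are rankings, a consistent metric and a schedule for which*
$$\frac{\mathrm{SC}(w)}{\mathrm{OPT}}\ \ge\ \min\left\{\frac nf,\ \frac{\ln m}{84+4\ln\kappa}\right\}-1 .$$

Distortion is always at least $1$, and $84+4\ln\kappa=O(\ln(1+\kappa))$. Hence Theorem 3 gives the lower bound in Theorem 1.

Finally, we return to CUD with its uniformly random choice among volunteers. Its *expected distortion* is the supremum of $\mathbb E[\mathrm{SC}(w)]/\mathrm{OPT}$ over electorates of all sizes.

**Theorem 4.** *Consider CUD with any threshold $\sigma\in(n/2,n]$ and a deadline of at least $\sigma$. Its expected distortion is $\Theta(\sqrt m)$ if all voters are lazy, and $\Theta(m)$ if all are proactive. The lower bounds hold on a line.*

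## 5 Discussion

In the worst case, proactive CUD has the same order of distortion as a single plurality vote. Laziness improves this to $\sqrt m$, and a better protocol improves it to $\log m$ within $n$ rounds. More time can save only a further factor of $\log\log m$. The remaining loss is due to myopia, and a constant fraction of farsighted voters removes it.

Theorem 1 concerns guarantees for every run. If only the expectation matters, a random dictator already achieves distortion $3$ (Anshelevich and Postl 2017). Our upper bound also uses both behavioural assumptions. Lazy voters do not volunteer when indifferent, and farsighted voters have complete information, including the schedule.

**Future Work.** We have not optimised the constants. It would be useful to know whether the bound $O(n/f)$ survives when farsighted voters have only a prior over the others' rankings. Intermediate depths of reasoning, and deadlines shorter than $n$, are also open.

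## References

- Anagnostides I, Fotakis D, Patsilinakos P (2021) Dimensionality, coordination, and robustness in voting. arXiv:2109.02184
- Anagnostides I, Fotakis D, Patsilinakos P (2022) Metric-distortion bounds under limited information. JAIR 74
- Anshelevich E, Bhardwaj O, Elkind E, Postl J, Skowron P (2018) Approximating optimal social choice under metric preferences. Artificial Intelligence 264
- Anshelevich E, Postl J (2017) Randomized social choice functions under metric preferences. JAIR 58
- Bannikova M, Dery L, Obraztsova S, Rabinovich Z, Rosenschein JS (2021) Reaching consensus under a deadline. Autonomous Agents and Multi-Agent Systems 35. arXiv:1905.07173
- Brânzei S, Caragiannis I, Morgenstern J, Procaccia AD (2013) How bad is selfish voting? AAAI
- Charikar M, Ramakrishnan P (2022) Metric distortion bounds for randomized social choice. SODA
- Charikar M, Ramakrishnan P, Wang K, Wu H (2024) Breaking the metric voting distortion barrier. Journal of the ACM 71
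- Chen G, Cheng Y, Wang A (2026) Tree Plurality Veto: voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456
- Chen X, Gong S, Fang Q, Nong Q (2026) Inefficiency of voting mechanisms in a metric space. arXiv:2612.38211
- de Clippel G, Saran R, Serrano R (2019) Level-$k$ mechanism design. Review of Economic Studies 86
- Gkatzelis V, Halpern D, Shah N (2020) Resolving the optimal metric distortion conjecture. FOCS
- Kavner J, Xia L (2021) Strategic behavior is bliss: iterative voting improves social welfare. arXiv:2106.08853
- Kizilkaya FE, Kempe D (2022) Plurality Veto: a simple voting rule achieving optimal metric distortion. IJCAI
- Moulin H (1983) The Strategy of Social Choice. North-Holland
- Pavloff U, Cazenave T, Lang J (2022) Sequential elimination voting games. arXiv:2210.08844
- Xia L, Conitzer V (2010) Stackelberg voting games: computational aspects and paradoxes. AAAI

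## Appendix A: Proofs of the Formal Statements

For non-empty $A\subseteq C$, let $\varphi(A)=\min_{c\in A}d(c,x)$. The triangle inequality gives
$$d(\mathrm{top}_i(A),x)\le\varphi(A)+2r_i,\qquad \mathrm{SC}(w)\le\mathrm{OPT}+n\,d(w,x).\tag{1}$$

### Proof of Lemma 1

There are at most $H$ phases, and each block takes at most $q$ rounds. This gives the bound on the number of rounds.

At least $n-(H-1)q-(\rho-1)q\ge2q$ voters are eligible whenever a block is considered. So the protocol is well defined, and the possible winners are exactly the members of the undiscarded blocks.

Fix a phase that starts with the set $W$. An eligible voter can attain every undiscarded alternative, and silence would remove exactly the current block. Hence an eligible lazy voter asks to second if and only if her favourite undiscarded alternative lies in that block.

A block is discarded only when all eligible voters pass. By induction, $\mathrm{top}_i(W)$ therefore remains undiscarded as long as the lazy voter $i$ is eligible. It follows that every lazy voter who retires in this phase has $\mathrm{top}_i(W)$ in the surviving block $W'$.

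Let $R$ be the set of voters who retire in this phase. At least $q/2$ of them are lazy. Averaging (1) over these voters gives
$$\varphi(W')\le\varphi(W)+\frac4q\sum_{i\in R}r_i .$$
Each voter retires at most once, and $\varphi(C)=0$. Summing over the phases proves the lemma. ∎

### Proof of Lemma 2

We use the following theorem (Moulin 1983; Pavloff et al. 2022, Theorem 1). Suppose $k-1$ voters with strict preferences over $k$ items strike one item each, in a fixed order. Then the item that survives in a subgame-perfect equilibrium is the one that survives when they act in the reverse order, each striking her worst remaining item.

The surviving juror chooses her favourite alternative. So juror $j$ compares two names by comparing the favourites of the jurors named. Break her ties arbitrarily. An equilibrium for these strict preferences is also an equilibrium of the original game, whose outcome is unique.

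Let $\pi(j)$ be the name that $j$ strikes in the reversed sincere run, and let $\pi(j_k)$ be the survivor. Then $\pi$ is a permutation of $J$, and $w\succeq_j\mathrm{top}_{\pi(j)}(C)$ for every $j\in J$. Therefore
$$d(j,w)\le d(j,\mathrm{top}_{\pi(j)}(C))\le r_j+2r_{\pi(j)} .$$
Summing over $J$ gives the first claim. The second follows from $k\,d(w,x)\le\sum_{j\in J}(r_j+d(j,w))$. ∎

### Proof of Theorem 2

**Parameters.** We have $H+\rho\le2m$, so $q\ge4$.

Since $\rho^2\ge1+\kappa$, we have $H\le2\beta+1$. Since $\ln(1+y)\le\sqrt y$ for $y\ge0$, we have $\beta\ge\sqrt{\ln m}$, so $\rho\le2+\beta$. Thus $H+\rho\le6\beta$ and $q\ge n/(72\beta)$.

**Deadline.** The calls take at most $n/3$ rounds and a jury takes at most $n/6$. Since $\rho\le3\tau/n$, Seconding takes at most $H\rho q\le\rho n/6\le\tau/2$ rounds. So the deadline is met.

**Distortion.** By (1), it suffices to show that
$$d(w,x)\le\frac{72\,\mathrm{OPT}}{\max\{f,\ q/2\}} .$$
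After a silent round in a call, every alternative is still a possible winner. So lazy voters never enlist, and Lemma 2 applies to every jury that can form.

*Case $f\le q/2$.* The winner comes either from a jury of size greater than $q/8$ or from Seconding. Lemmas 1 and 2 give $d(w,x)\le32\,\mathrm{OPT}/q$.

*Case $f>q/2$.* Let $k$ be the largest call size with $2k\le f$. It exists because the smallest size is at most $q/4$. Either $4k>f$ or $2k>n/6$, so $k>f/12$.

A failed call takes a fixed number of rounds and has no effect on later moves. So the game that follows the failure of the call of size $k$ is always the same. Let $w'$ be its outcome, and put
$$A=\{c\in C: d(c,x)\le4\,\mathrm{OPT}/k\}.$$
Every jury of size at least $k$ returns a member of $A$. Hence $w\in A\cup\{w'\}$. If $d(w',x)\le6\,\mathrm{OPT}/k$, we are done. Assume otherwise.

Let $S$ consist of the $k$ farsighted voters nearest to $x$. Since $f\ge2k$, each $i\in S$ has $r_i\le\mathrm{OPT}/k$. For all $a\in A$ we then have
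$$d(i,a)\le5\,\mathrm{OPT}/k<d(i,w'),$$
so $i$ strictly prefers $a$ to $w'$.

We claim that whenever the call of size $k$ is in progress and has not failed, the equilibrium outcome lies in $A$. We use downward induction on the length of the list. A full list yields a member of $A$. If the list is shorter, some $i\in S$ is not on it, and by induction any enlistment yields a member of $A$. Silence would require $i$ to pass and obtain $w'$, although enlisting is strictly better for her. So the round is not silent, and the claim follows.

Thus either a larger jury forms or this call succeeds. In both cases $w\in A$. ∎

### Proof of Theorem 3

The claim is trivial for $m<256$, so let $L=\ln m\ge4\ln4$. Then $\kappa\ge1$. We may assume that there is a possible winner at the start.

For now, give the farsighted voters some myopic behaviour as well. We construct one play of the protocol, then rankings that produce it, and then a metric. The farsighted voters are restored in Step 5.

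**Step 1: Phases and commitments.** After each round, we remove the alternatives that have ceased to be possible winners, one at a time. The others are *present*.

The play is divided into phases $p=0,1,\dots$. Phase $p$ starts with $m_p$ present alternatives, all of them *open*. An alternative may become *closed*, and then stays closed for the rest of the phase. The phase ends at the first removal of an open alternative that leaves at most $m_p/2$ present. Call that alternative $z_p$.

Each removed alternative *belongs* to the phase in which it is removed. The winner $w$ belongs to the last phase, and we put $z_p=w$ for that phase. There are at most $\log_2m+1\le2L$ phases.

We will *commit* voters to alternatives. A voter is *free* if she has no commitment to a present alternative. Only free voters receive commitments, and only to open present alternatives. We will also *pin* a few voters, which means fixing their entire rankings. A pinned voter receives no further commitments.

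The rules depend on the deadline.

- *If $\tau\le nL$,* let $\Lambda=2\tau/L\ge m$. Commitments are made only as described in Step 2, at most one per round. The $j$-th commitment of phase $p$ has weight $m_pe^{-j/\Lambda}/(4\Lambda)$. An alternative is closed once the weights it has received in this phase sum to at least $1$.
- *If $\tau>nL$,* nothing is ever closed. At the start of each round, every free unpinned voter in turn is committed to a present alternative that has the fewest commitments.

Let $K=10\kappa n/L$. In both cases the following hold.

- **(A)** Fewer than $m_p/4$ alternatives are closed in phase $p$.
- **(B)** There are numbers $\theta_p\ge0$ with $\sum_p\theta_p\le L/2$ such that each alternative receives at most $Ke^{\theta_p}/m_p$ commitments in phase $p$.

In the first case, (A) holds because $\sum_{j\ge1}e^{-j/\Lambda}<\Lambda$. For (B), let $\theta_p$ be the number of commitments in phase $p$ divided by $\Lambda$. Then $\sum_p\theta_p\le\tau/\Lambda=L/2$. Each weight in the phase is at least $m_pe^{-\theta_p}/(4\Lambda)$. So an alternative receives at most
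$$1+4\Lambda e^{\theta_p}/m_p\le5\Lambda e^{\theta_p}/m_p$$
commitments in the phase, and $5\Lambda=K$.

In the second case, take $\theta_p=0$. More than $m_p/2$ alternatives are present throughout the phase, and their commitments come from distinct voters. So each receives at most $1+2n/m_p\le K/m_p$ commitments.

Before phase $p$ ends, fewer than $m_p/2$ alternatives have been removed while open. Together with (A), this shows that more than $m_p/4$ open alternatives are present at all times during the phase.

**Step 2: The play.** Say that a ranking *agrees with the conduct* of voter $i$ if it makes her choose her actual move in each earlier round in which she moved, and pass in each earlier silent round. We will schedule each mover first in her round. So rounds in which someone else moved impose no condition on $i$.

An alternative is *admissible* for an unpinned voter if it is her present commitment, or if she is free and it is open and present. At history $h$, we apply the first of the following rules that fits.

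1. If a pinned voter wishes to move, she moves.
2. Suppose an unpinned voter $i$ has $W_i(h)\ne W(h)$, and some ranking that agrees with her conduct makes her move. We pin her to that ranking, and she moves.
3. Suppose an unpinned voter $i$ has $W_i(h)=W(h)$, and she would move if her favourite were some admissible $c$. She makes that move. If she is free, we commit her to $c$.
4. Otherwise the round is silent.

Under Rule 2, the new set of possible winners lies in $W_i(h)\subsetneq W(h)$. Hence fewer than $m$ voters are ever pinned.

**Step 3: The rankings.** The ranking of an unpinned voter is a concatenation of segments $p=0,1,\dots$, with repeated alternatives omitted. Segment $p$ lists:

- her commitments made in phase $p$, in chronological order;
- then $z_p$;
- then the other alternatives that belong to phase $p$.

Consider a round of phase $p$, after its commitments and before its removals. If she has a present commitment, then everything ranked above it has been removed, so it is her favourite in $W(h)$. If she is free, her favourite is her next commitment in phase $p$, or $z_p$ if there is none. That alternative is open at a later point of the phase, so it is open now. In either case, her favourite is admissible.

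We show by induction on the rounds that this ranking agrees with her conduct. If she moved, she did so under Rule 3, and her favourite was the alternative $c$ used there. If the round was silent and $W_i(h)=W(h)$, she passes because Rule 3 did not apply. If it was silent and $W_i(h)\ne W(h)$, she passes because Rule 2 did not apply and the ranking agrees with her earlier conduct. The rankings of pinned voters agree with their conduct by construction.

The same argument applies to any initial part of the play. There we assign all present alternatives to the current phase and take any open one as $z_p$. So every voter always has a ranking that agrees with her conduct.

It follows that the set of possible winners never becomes empty. A myopic move does not empty it. If silence would empty it, then some voter has a move that does not. She moves under every ranking, so one of Rules 1–3 applies.

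The play therefore ends with a single present alternative $w$. By Step 1, $w$ is open and the last phase has $m_p<4$.

**Step 4: Levels.** Put
$$y_p=\ln(m/m_p),\qquad E=\bigcup_p\,[y_p,\ y_p+\theta_p].$$
Let $\ell_p$ be the Lebesgue measure of $[0,y_p]\setminus E$, and put $\ell(c)=\ell_p$ if $c$ belongs to phase $p$. Then $0\le\ell(c)\le\ell(w)\le L$ for all $c$. We also have $\ell(z_0)=0$ and
$$\ell(w)\ge L-\ln4-L/2\ge L/4 .$$

Define the *gap* of voter $i$ as
$$g_i=\max\{\ell(a)-\ell(b):a\succeq_ib\}.$$
The *length* of a commitment to $c$ made in phase $p$ is $\ell(c)-\ell_p$.

In an unpinned ranking, every alternative in segment $p$ or later has level at least $\ell_p$. Apart from commitments, the alternatives in segment $p$ have level exactly $\ell_p$. So the gap of an unpinned voter is at most the greatest length of her commitments, and is $0$ if she has none.

List the alternatives as $c_1=w,c_2,\dots,c_m$, in reverse order of removal. The phase to which $c_j$ belongs starts with at least $j$ present alternatives. Since $[y_p,y_p+\theta_p]\subseteq E$, a commitment to $c_j$ made in phase $p$ has length at most $(\ln(m_p/j)-\theta_p)^+$. Its length therefore exceeds $\ln\kappa$ by at most
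$$(\ln(u_p/j))^+,\qquad\text{where } u_p=m_pe^{-\theta_p}/\kappa .$$
Now
$$\sum_{j\ge1}(\ln(u_p/j))^+\le\int_0^{u_p}\ln(u_p/y)\,dy=u_p .$$
By (B), the total excess of the commitments of phase $p$ is at most
$$\frac{Ke^{\theta_p}}{m_p}\,u_p=\frac K\kappa=\frac{10n}L .$$

Summing over at most $2L$ phases, the unpinned voters have total gap at most $n\ln\kappa+20n$. The pinned voters add at most $mL\le n$.

**Step 5: The farsighted voters.** Give each of the $f$ farsighted voters a new ranking with $w$ first. Along the constructed play, each myopic voter still acts as before. Each farsighted voter can act as before, and $w$ is her best outcome. Backward induction along the play shows that the equilibrium outcome is $w$.

Each new gap is at most $\ell(w)$. So the total gap $G=\sum_ig_i$ satisfies
$$G\le n(21+\ln\kappa)+f\,\ell(w).\tag{2}$$

**Step 6: The metric.** Let
$$e_i(c)=\min\{\ell(b):c\succeq_ib\},\qquad d(i,c)=g_i/2+e_i(c).$$
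These distances are consistent with the rankings, and $\max\{0,\ \ell(c)-g_i\}\le e_i(c)\le\ell(c)$. For all voters $i,j$ and alternatives $c,c'$,
$$d(i,c)-d(i,c')\le\ell(c)\le g_j+e_j(c)\le d(j,c)+d(j,c').$$
So no path in the complete bipartite graph of voters and alternatives is shorter than the edge joining its ends. Shortest paths therefore extend $d$ to a pseudometric.

We have $\mathrm{SC}(z_0)=G/2$ and $\mathrm{SC}(w)\ge n\ell(w)-G/2$. By (2) and $\ell(w)\ge L/4$,
$$\frac{\mathrm{SC}(w)}{\mathrm{OPT}}+1\ \ge\ \frac{2n\ell(w)}G\ \ge\ \frac2{(84+4\ln\kappa)/L+f/n}\ \ge\ \min\left\{\frac nf,\ \frac L{84+4\ln\kappa}\right\}.$$
If $G=0$, the ratio is infinite. ∎

### Proof of Theorem 4

The quota starts at or below $0$ and rises by one in each round. The process stops when a single possible winner remains. We use three facts, which follow by induction from the description in Example 1. The first is Lemma 3 of Bannikova et al.

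- A ballot for a possible winner is that voter's favourite in $W$.
- A non-critical possible winner loses no votes and survives the round.
- At most one critical alternative survives a round, and it is critical again in the next.

Let $r=\mathrm{OPT}/n$. At least $n/2$ voters have $r_i\le2r$. By (1), some alternative $a$ with $d(a,x)\le4r$ has initial score $s_a\ge n/(2m)$. It is non-critical as long as the quota is below $s_a$.

**Upper bound for every run.** If the process stops before the quota reaches $s_a$, then $a$ wins. Otherwise, when the quota equals $s_a$, both $a$ and $w$ are possible winners, and $w$ is the favourite in $W$ of at least $n/(2m)$ voters. Averaging (1) over these voters gives $d(w,x)\le4r+4mr$. So the distortion is at most $4m+5$ for both voter types. In what follows we may assume $r>0$.

**Upper bound for lazy voters.** Lazy voters move only to critical alternatives. So every non-critical possible winner still has its initial score.

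Let $R=8r\sqrt m$. Let $T$ be the first round in which no non-critical possible winner lies within $R$ of $x$. If there is no such round, then $d(w,x)\le R$.

Otherwise $\varphi(W)\le R$ at the start of round $T$, and the quota is at least $s_a\ge n/(2m)$. By (1), all initial supporters of the non-critical possible winners have $r_i>R/2$. There are at most $2nr/R$ such voters, and hence at most $4mr/R=\sqrt m/2$ such alternatives. So at most $1+\sqrt m/2$ rounds from $T$ onward shrink $W$.

Whether a round shrinks $W$ is determined before the draw. With two or more critical alternatives, it always does. With exactly one, it does if and only if nobody volunteers. We show that each shrinking round from $T$ onward increases $\varphi=\varphi(W)$ by at most $16r$ in expectation.

Let $c\in W$ attain $\varphi$. If $c$ is non-critical, there is no increase. Otherwise $c$ has exactly $\lambda\ge1$ supporters, and some other $c'\in W$ has at least $\lambda$. Thus $\lambda\le n/2$, and (1) gives $d(c',x)\le\varphi+2nr/\lambda$. The voters who do not support $c$ number at least $n/2$, and all of them can attain $c$.

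- Suppose at least $n/4$ of them do not volunteer. One of these has $r_i\le4r$. Her favourite attainable alternative is non-critical and survives, so the increase is at most $8r$.
- Otherwise, each volunteer is drawn with probability at most $4/n$. If the drawn voter $i$ does not support $c$, the increase is at most $2r_i$. If she does, she can attain $c'$, so the increase is at most $2r_i+2nr/\lambda$. The expected increase is at most
$$\frac4n\left(2nr+\lambda\cdot\frac{2nr}\lambda\right)=16r .$$

Hence $\mathbb E[d(w,x)]\le R+16r(1+\sqrt m/2)$. By (1), the expected distortion is at most $16\sqrt m+17$.

In both lower bounds, $m$ is large, all voters and alternatives lie at $0$ or $1$ on the line, and each voter is located at her favourite.

**Lower bound for lazy voters.** Let $k=\lceil\sqrt m\rceil+1$. At $0$, place $m-k$ alternatives with $k$ supporters each. At $1$, place $b_1,\dots,b_k$. The alternative $b_j$ has $k+j$ supporters, who rank the other alternatives at $1$ next, by increasing index. Then $n\le2mk$, and at most $2k^2$ voters lie at $1$.

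Nobody moves before the quota reaches $k$. An alternative at $0$ can win only if it is rescued at each of the quotas $k,\dots,2k$. Suppose one has been rescued at every quota from $k$ up to $k+j-1$. At quota $k+j$, the alternatives $b_1,\dots,b_{j-1}$ are gone and $b_j$ is critical. Their initial supporters, at least $(j-1)k$ voters, volunteer to vote for $b_j$.

So an alternative at $0$ wins with probability at most
$$\prod_{j=1}^k\left(1-\frac{j-1}{2m}\right)\le e^{-k(k-1)/(4m)}\le e^{-1/4}.$$
The expected distortion is at least $(1-e^{-1/4})(m-k)k/(2k^2)=\Omega(\sqrt m)$.

**Lower bound for proactive voters.** At $0$, place $m-2$ alternatives with $m$ supporters each. At $1$, place $b'$ with $2m$ supporters, and $b$ with $m$ supporters who rank $b'$ second. Then $n=m(m+1)$.

Nobody moves before the quota reaches $m$. An alternative at $0$ can win only if it is rescued at each of the quotas $m,\dots,2m-1$. As long as these rescues continue, the $m$ supporters of $b$ volunteer to vote for $b'$ in every one of these rounds. So all $m$ rescues occur with probability at most $(1-1/(m+1))^m\le1/2$. The expected distortion is at least
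$$\frac12\cdot\frac{(m-2)m}{3m}=\frac{m-2}6 .\qquad∎$$
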